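\documentclass[twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{ass*}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\MSEav}{\mathsf{MSE}_{\mathrm{av}}}
\newcommand{\MSEtot}{\mathsf{MSE}_{\mathrm{tot}}}
\newcommand{\hS}{\mathbf{h}_{\mathcal{S}}}
\newcommand{\hhS}{\hat{\mathbf{h}}_{\mathcal{S}}}
\newcommand{\hR}{\mathbf{h}_{\bar{\mathcal{S}}}}
\newcommand{\PS}{\mathbf{P}_{\mathcal{S}}}
\newcommand{\PR}{\mathbf{P}_{\bar{\mathcal{S}}}}

\begin{document}

\title{A Counting Proof of the Oracle Channel Estimation Bound in Dense Cloud RAN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For cloud radio access networks (CRAN) trained with short Gaussian pilots, Stefanatos and Wunder gave a closed-form upper bound on the mean squared error of the oracle estimator, which is told which channels are strongest. This paper gives a short, elementary proof of that bound. One orthogonal projection reduces the error to the energy of the ignored channels, and this energy is found by counting the channels above a fixed power level. Wishart matrices, Campbell's theorem and the distribution of the ranked received powers are not needed. The argument applies directly to a finite network of any size and shape and to any user position, a step that was originally treated by a Poisson approximation. It gives the strict inequality, with the original constants, for a slightly wider range of parameters.
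\end{abstract}

\section{Introduction}

A user equipment (UE) in a dense cloud radio access network (CRAN) hears too many remote radio heads (RRHs) for each of them to be given an orthogonal pilot. Compressive sensing suggests using short random pilots and estimating only the $s$ strongest channels. The usual benchmark for such schemes is the \emph{oracle estimator}, which applies least squares (LS) to the correct set of $s$ channels. The main result of Stefanatos and Wunder \cite[Prop.~3]{SW} bounds its mean squared error (MSE) in closed form, uniformly over the number of RRHs and the position of the UE.

The derivation in \cite{SW} has three stages. First, the MSE is expressed through the energy of the ignored channels by a theorem of \cite{CRM}, which rests on the mean of the generalized inverse of a singular Wishart matrix \cite{CF}. The noiseless formula appears earlier in \cite[Theorem~3]{GCD}. Second, the mean of this energy is computed for an infinite Poisson network. Campbell's theorem is applied with a threshold that itself depends on the network, the received powers are mapped to an inhomogeneous Poisson process, and the density of the $s$-th largest power is derived as in \cite{H} and integrated. The same mapping and density underlie the study of interference cancellation in \cite{ZH}. One can instead represent the ranked powers by Poisson arrival times, as in \cite{LWZ}, and sum their means, but this also needs the mapping and concerns the infinite network. Third, the finite network is argued informally to have less interference than the Poisson one. This stage does need a proof, because the two interference powers need not be stochastically ordered in that direction (Section~\ref{sec:num}).

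In this paper, the first stage is reduced to a projection, and the other two are obtained from a single observation: \emph{if $M$ channels exceed a power level, then exactly $\max(M-s,0)$ of the ignored channels exceed it}. Integrating over the level removes the ranking from the problem. Only one count at a time has to be considered, and it is binomial in the finite network and Poisson in the infinite one.

The individual tools are classical. The projection is the one used to analyze zero-forcing receivers \cite[Sec.~8.3]{TV}. The convex ordering of binomial and Poisson variables goes back to Hoeffding \cite{Ho}; see \cite[Lemma~2.3]{BFGG} for a statement and \cite{BY,LS} for related orderings of point processes. Reducing a sum of largest weights to counts, with the Poisson law as the extreme case, is familiar from approximation algorithms \cite{Y,BFGG}. The contribution here is their use to prove the bound of \cite{SW}. No result of these works is assumed below. The proof takes for granted only the basic properties of Poisson processes and the moments of chi-squared and Gamma variables.

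\emph{Notation}: $[N]=\{1,\ldots,N\}$ and $(u)_+=\max(u,0)$. The symbols $\mathbb{I}(\cdot)$, $\|\cdot\|$, $\Gamma(\cdot)$ and $|\mathcal{A}|$ stand for the indicator function, the Euclidean norm, the Gamma function and the area of $\mathcal{A}$. A set used as a subscript selects columns of a matrix or entries of a vector.

\section{System Model and Performance Metrics}
\label{sec:model}

The model is that of \cite{SW}. The positions $x_1,\ldots,x_N$ of $N$ RRHs are independent and uniform on a set $\mathcal{A}\subset\mathbb{R}^2$ with $0<|\mathcal{A}|<\infty$, so the density is $\lambda\triangleq N/|\mathcal{A}|$. A UE at any fixed point $x_u\in\mathbb{R}^2$ sees the channels
\begin{equation}
h_i=c_i\|x_i-x_u\|^{-\alpha/2},\quad i\in[N],
\label{eq:channel}
\end{equation}
where $\alpha>2$ and the fading coefficients $c_i$ are independent copies of a complex variable $c$. It is assumed that
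\begin{equation}
a\triangleq\pi\lambda\,\E\big(|c|^{4/\alpha}\big)\in(0,\infty).
\label{eq:a}
\end{equation}
Positivity only excludes the case in which all channels vanish. The condition $\E(c)=0$ of \cite{SW} will not be needed.

RRH $i$ sends a pilot $\mathbf{p}_i$ of length $N_p$, which forms column $i$ of a matrix $\mathbf{P}$. The UE observes
\[
\mathbf{y}=\mathbf{P}\mathbf{h}+\mathbf{w},
\]
where $\mathbf{w}$ is zero-mean complex Gaussian noise with covariance $\sigma_w^2\mathbf{I}$. Positions, fading, pilots and noise are mutually independent.

For $s\in[N]$, let $\mathcal{S}$ index the $s$ entries of $\mathbf{h}$ of largest modulus, with ties broken by index, and let $\bar{\mathcal{S}}$ be its complement. The oracle estimate is
\[
\hhS\triangleq(\PS^H\PS)^{-1}\PS^H\mathbf{y},
\]
and the other channels are estimated as zero. The \emph{average} error per estimated channel and the \emph{total} error are
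\begin{align}
\MSEav&\triangleq\frac{1}{s}\E\big(\|\hS-\hhS\|^2\big),\nonumber\\
\MSEtot&\triangleq\E\big(\|\hR\|^2\big)+s\,\MSEav.
\label{eq:tot}
\end{align}
Statements about $\MSE$ refer to both metrics, with $(\beta,\gamma)=(1,1)$ for $\MSEav$ and $(\beta,\gamma)=(N_p-1,s)$ for $\MSEtot$.

\section{Mean Squared Error of the Oracle Estimator}

The pilots are chosen as in \cite{SW}.

\begin{ass*}
$\mathbf{P}$ has independent real standard Gaussian entries.
\end{ass*}

Both errors are then determined by the mean energy of the ignored channels.

\begin{lem}
\label{lem:ls}
For $s\le N_p-2$,
\begin{equation}
\MSE=\frac{\beta\,\E\big(\|\hR\|^2\big)+\gamma\,\sigma_w^2}{N_p-s-1}.
\label{eq:ls}
\end{equation}
\end{lem}

\begin{IEEEproof}
Condition on $\mathbf{h}$, which fixes $\mathcal{S}$. The matrix $\PS$ has full column rank almost surely. The vector $\mathbf{v}\triangleq\PR\hR+\mathbf{w}$ is independent of it and satisfies $\E(\mathbf{v}\mathbf{v}^H\mid\mathbf{h})=(\|\hR\|^2+\sigma_w^2)\mathbf{I}$.

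Fix $j\in\mathcal{S}$ and let $\mathbf{r}$ be the component of $\mathbf{p}_j$ orthogonal to the other $s-1$ columns of $\PS$. The LS residual $\PS(\hS-\hhS)+\mathbf{v}$ is orthogonal to the columns of $\PS$, and hence to $\mathbf{r}$. This reads $\hat h_j-h_j=\mathbf{r}^T\mathbf{v}/\|\mathbf{r}\|^2$, so
\[
\E\big(|\hat h_j-h_j|^2\mid\mathbf{h},\PS\big)=\frac{\|\hR\|^2+\sigma_w^2}{\|\mathbf{r}\|^2}.
\]
Now $\mathbf{r}$ is the projection of a standard Gaussian vector onto an independent subspace of dimension $d=N_p-s+1\ge3$. Thus $\|\mathbf{r}\|^2$ is chi-squared with $d$ degrees of freedom, and its reciprocal has mean $1/(d-2)$. Averaging over $\PS$, $j$ and $\mathbf{h}$ gives (\ref{eq:ls}) for $\MSEav$, and (\ref{eq:tot}) gives it for $\MSEtot$.
\end{IEEEproof}

\emph{Remark}: The factor $\gamma=s$ in $\MSEtot$ agrees with \cite[Prop.~3]{SW}. Its absence from \cite[Eq.~(6)]{SW} is a misprint.

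The next result treats the finite network together with the infinite one, in which the RRHs form a homogeneous Poisson point process (HPPP) of density $\lambda$ on $\mathbb{R}^2$ and have the same channel model.

\begin{prop}
\label{prop:energy}
Let $s>\frac{\alpha}{2}-1$. In the network of Section~\ref{sec:model},
\begin{equation}
\E\big(\|\hR\|^2\big)<B\triangleq\frac{2a^{\alpha/2}\,\Gamma\big(s+1-\frac{\alpha}{2}\big)}{(\alpha-2)\,(s-1)!}.
\label{eq:B}
\end{equation}
In the HPPP network, $\E(\|\hR\|^2)=B$.
\end{prop}

\begin{IEEEproof}
The counting argument is given in Appendix~\ref{app:proof}.
\end{IEEEproof}

The bound of Stefanatos and Wunder is now immediate.

\begin{prop}
\label{prop:main}
For every number $N$ of RRHs, every deployment area $\mathcal{A}$, every UE position $x_u$ and every $s\in[N]$ with $\frac{\alpha}{2}-1<s\le N_p-2$, the oracle estimator with Gaussian pilots satisfies
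\begin{multline}
\MSE<\beta\,\frac{2\big(\pi\lambda\E(|c|^{4/\alpha})\big)^{\frac{\alpha}{2}}\,\Gamma\big(s+1-\frac{\alpha}{2}\big)}{(N_p-s-1)(\alpha-2)(s-1)!}\\
+\gamma\,\frac{\sigma_w^2}{N_p-s-1}.
\label{eq:main}
\end{multline}
\end{prop}

\begin{IEEEproof}
Insert (\ref{eq:B}) into (\ref{eq:ls}).
\end{IEEEproof}

The proof yields two small additions to the original statement:
\begin{itemize}
\item The restriction $s\le N_p-4$ of \cite{SW}, inherited from the Wishart formula, is relaxed to $s\le N_p-2$.
\item The strict inequality comes with an explicit margin. As noted at the end of Appendix~\ref{app:proof},
\begin{equation}
\E\big(\|\hR\|^2\big)\le B-\frac{2a^{\alpha/2}}{\alpha-2}\,N^{1-\alpha/2}.
\label{eq:gap}
\end{equation}
The margin decays slowly in $N$ when $\alpha$ is near $2$. This is the regime in which the simulations of \cite{SW} show (\ref{eq:main}) to be loose.
\end{itemize}

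\section{Numerical Example}
\label{sec:num}

The following exactly solvable case serves as a check and is not used in the proofs. Let $\alpha=4$, $|c|=1$ and $2\le s<N$, and let $\mathcal{A}$ be a disc centered at the UE. Then $|h_i|^2=(a/N)^2U_i^{-2}$, with $U_i$ independent and uniform on $(0,1)$.

\emph{1) Comparison of the bound with the exact error}: The $k$-th smallest $U_i$ has the $\mathrm{Beta}(k,N+1-k)$ law, so
\[
\E\big(\|\hR\|^2\big)=\frac{a^2}{N^2}\sum_{k=s+1}^{N}\frac{N(N-1)}{(k-1)(k-2)}=\Big(1-\frac{s}{N}\Big)B,
\]
where $B=a^2/(s-1)$. For $N=500$, $\lambda=1$, $N_p=81$, $s=40$ and $\sigma_w^2=0$, this gives $\MSEav\approx5.82\cdot10^{-3}$. The bound (\ref{eq:main}) is about $6.33\cdot10^{-3}$, and (\ref{eq:gap}) lowers it to about $5.83\cdot10^{-3}$.

\emph{2) Failure of stochastic domination}: In this finite network, $\|\hR\|^2$ is never below $\varepsilon\triangleq(N-s)(a/N)^2$. In the HPPP network it is below $\varepsilon$ with positive probability. Indeed, the power received from beyond distance $\rho$ has mean $a/\rho^2$, which is less than $\varepsilon$ for large $\rho$, and, independently, the disc of radius $\rho$ around the UE is empty with positive probability. Hence (\ref{eq:B}) cannot be obtained by regarding the finite network as part of an HPPP of the same density.

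\section{Conclusion}

The oracle MSE bound of \cite{SW} was proved for finite networks by a projection and a count of the channels above a power level. The count gives the closed form for the Poisson network, and it also shows that every finite uniform deployment of the same density has strictly smaller mean ignored energy. The design rules that \cite{SW} derives by optimizing the bound over $s$ are unchanged.

\appendices

\section{Proof of Proposition \ref{prop:energy}}
\label{app:proof}

For $t>0$, let $M_t$ be the number of RRHs with $|h_i|^2>t$. Exactly $(M_t-s)_+$ of them belong to $\bar{\mathcal{S}}$. Summing $|h_i|^2=\int_0^\infty\mathbb{I}(|h_i|^2>t)\,dt$ over $\bar{\mathcal{S}}$ therefore gives
\begin{equation}
\E\big(\|\hR\|^2\big)=\int_0^\infty\E(M_t-s)_+\,dt.
\label{eq:layer}
\end{equation}
Here and below, sums, integrals and expectations are interchanged only for nonnegative terms.

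By (\ref{eq:channel}), RRH $i$ is counted in $M_t$ exactly when it lies in the disc around $x_u$ of area $\pi|c_i|^{4/\alpha}t^{-2/\alpha}$. Put $\mu_t\triangleq at^{-2/\alpha}$, which is $\lambda$ times the mean of this area, and let $K_t$ be a Poisson variable of mean $\mu_t$.

\emph{1) HPPP network}: By independent thinning, $M_t$ has the law of $K_t$. In particular it is finite, so $\mathcal{S}$ is well defined. Realize $K_t$ as the number of arrivals in $[0,\mu_t]$ of a unit-rate Poisson process. Its $s$-th arrival time $Z$ has density $z^{s-1}e^{-z}/(s-1)!$. The variable $(K_t-s)_+$ counts the arrivals in $(Z,\mu_t]$, and the process starts afresh at $Z$, so $\E(K_t-s)_+=\E(\mu_t-Z)_+$. For $z>0$, integration over $0<t<(a/z)^{\alpha/2}$ gives
\begin{equation}
\int_0^\infty(\mu_t-z)_+\,dt=\frac{2a^{\alpha/2}}{\alpha-2}\,z^{1-\alpha/2}.
\label{eq:power}
\end{equation}
Consequently,
\begin{equation}
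\int_0^\infty\E(K_t-s)_+\,dt=\frac{2a^{\alpha/2}}{\alpha-2}\,\E\big(Z^{1-\alpha/2}\big)=B,
\label{eq:poisson}
\end{equation}
which is finite because $s>\frac{\alpha}{2}-1$. With (\ref{eq:layer}), this proves the claim for the HPPP.

\emph{2) Finite network}: Now $M_t$ is a sum of $N$ independent indicators, each of mean at most $\mu_t/(\lambda|\mathcal{A}|)=\mu_t/N$. Replace them, one at a time, by independent Poisson variables of mean $\mu_t/N$. For integers $m,k\ge0$,
\[
(m+k-s)_+\ge(m-s)_++k\,\mathbb{I}(m\ge s),
\]
with equality if $k\in\{0,1\}$. Take for $k$ the summand being replaced and for $m$ the sum of the others, which is independent of it. Equality holds before the replacement, and the replacement does not lower the mean of the right side. So it does not lower the mean of the left side. After $N$ replacements the sum is Poisson of mean $\mu_t$, and therefore
\begin{equation}
\E(M_t-s)_+\le\E(K_t-s)_+.
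\label{eq:compare}
\end{equation}
The left side is at most $N-s$ and the right side is at least $\mu_t-s$. Thus (\ref{eq:compare}) is strict whenever $\mu_t>N$, which holds for all small $t$. Integrating it and using (\ref{eq:layer}) and (\ref{eq:poisson}) proves (\ref{eq:B}).\hfill\IEEEQED

\emph{Remark}: The two sides of (\ref{eq:compare}) were just seen to differ by at least $(\mu_t-N)_+$. Hence (\ref{eq:power}) with $z=N$ gives (\ref{eq:gap}).

\end{document}
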